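# A short proof of the anticipated iteration bound for long-step algorithms in linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract:** Mizuno, Todd and Ye showed that primal-dual path-following in two wide neighborhoods of the central path takes $O(nL)$ iterations in the worst case and an anticipated $O(\log(n)L)$ iterations, for suitable constant parameters. The word "anticipated" refers to a model in which the scaled null space at an iteration is treated as a uniformly random subspace. We give a short, self-contained proof of this result. Rescaling the two components of the Newton direction bounds their product in terms of a uniformly distributed unit vector, and a comparison of the volumes of two balls completes the estimate. The same argument covers the associated potential reduction algorithm.

**Key words:** linear programming, interior point algorithms, wide neighborhoods, random subspaces.

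## 1 Introduction

Let $A\in R^{m\times n}$, $b\in R^m$ and $c\in R^n$, with $n\ge2$. We study the dual pair

$$
\text{(P)}\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad
\text{(D)}\quad \max\{b^Ty: A^Ty+s=c,\ s\ge0\},
$$

whose input size is $L$. Let $\mathcal F^0$ be the set of feasible pairs $(x,s)$ with all components positive, and suppose that it is nonempty. For such a pair put $\mu=x^Ts/n$. On the central path, every product $x_js_j$ equals $\mu$. For $\beta\in(0,1)$, two wide neighborhoods of this path are

$$
\begin{aligned}
\mathcal N_\infty(\beta)&=\{(x,s)\in\mathcal F^0: |x_js_j-\mu|\le\beta\mu\ \text{ for all } j\},\\
\mathcal N^-_\infty(\beta)&=\{(x,s)\in\mathcal F^0: x_js_j-\mu\ge-\beta\mu\ \text{ for all } j\}.
\end{aligned}
$$

Kojima, Mizuno and Yoshise [2] obtained an $O(nL)$ iteration bound in $\mathcal N_\infty^-(1/2)$. Narrower, Euclidean neighborhoods led to $O(\sqrt nL)$ in [3] and in Monteiro and Adler [7]. Mizuno, Todd and Ye [4, 5] then studied *anticipated* behavior. One adopts a probability model for a single iteration and finds an event whose probability tends to 1 as $n\to\infty$. One then counts the iterations needed if this event occurs, say, at least once in every ten. The model is part of the definition, and it is not claimed that actual iterates obey it.

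The main result of [5] (Theorems 5 and 8 there) is that both wide neighborhoods give $O(nL)$ iterations in the worst case and $O(\log(n)L)$ anticipated iterations. Its core is a probabilistic estimate for the second order term of the Newton step (Theorem 2 there). The proof of that estimate starts from a representation, taken from [4], of a random projection in an adapted orthonormal basis. It continues with a Gaussian representation of the sphere, Chebyshev's inequality for a $\chi^2$ variable, an extra Gaussian coordinate, and a limit theorem from extreme value theory. As we recall them, the later accounts in [6] and in Ye's book [9] take the same route, and we know of no essentially different one.

In this paper we replace these steps by two short ones.

* The products $p_jq_j$ are unchanged when $p$ is multiplied by a scalar and $q$ is divided by it. A suitable scalar gives an explicit vector $w$ with $4p_jq_j\ge-w_j^2$, and symmetry shows that $w$ is uniform on a sphere.
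* The cone over a spherical cap fits inside a ball of smaller radius, so each $w_j$ is small with high probability.

The only fact we use about random vectors is that an orthogonally invariant distribution on a sphere is uniform. As a by-product we get an explicit failure probability, and the constant 3 in Theorem 2 of [5] can be replaced by any constant above $1/2$.

Several ingredients are borrowed. Up to normalization, $w$ is the vector called $Yz$ in [5], and the inequality $4p_jq_j\ge-w_j^2$ is obtained there from the representation lemma. Our contribution at this point is the closed formula for $w$, which makes that lemma unnecessary. The volume comparison is classical; see Ball [1, Lemma 2.2]. The deterministic arguments of Sections 4 and 5 condense those of [5], and we recall that [6] also treats the two neighborhoods together.

Throughout, $\|\cdot\|$ is the Euclidean norm, $\|z\|_{-\infty}=\max\{0,-z_1,\dots,-z_n\}$, and logarithms are natural. We write $e$ for the vector of ones, $e_j$ for the $j$th unit vector, and $X,S,P$ for the diagonal matrices formed from $x,s,p$.

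## 2 The path-following algorithm

Fix $\beta,\gamma\in(0,1)$, and let $\mathcal N$ be either of the two neighborhoods. At $(x,s)\in\mathcal N$ the search direction of [2] is given by

$$
S\Delta x+X\Delta s=\gamma\mu e-Xs,\qquad A\Delta x=0,\qquad A^T\Delta y+\Delta s=0. \tag{1}
$$

Put $x(\theta)=x+\theta\Delta x$, $s(\theta)=s+\theta\Delta s$ and $\mu(\theta)=x(\theta)^Ts(\theta)/n$. We call $\theta$ *admissible* if $(x(\theta),s(\theta))\in\mathcal N$.

**Algorithm 1** *Start from $(x^0,s^0)\in\mathcal N$ with $(x^0)^Ts^0\le2^L$. While $x^Ts>2^{-L}$, solve (1) and replace $(x,s)$ by $(x(\bar\theta),s(\bar\theta))$, where $\bar\theta$ is the largest admissible step.*

To analyze an iteration, set

$$
p=X^{-1/2}S^{1/2}\Delta x,\qquad q=X^{1/2}S^{-1/2}\Delta s,\qquad r=(XS)^{-1/2}(\gamma\mu e-Xs),
$$

and let $U$ be the null space of $AX^{1/2}S^{-1/2}$. Then (1) says that $p+q=r$, $p\in U$ and $q\in U^\perp$. So $p$ and $q$ are the orthogonal projections of $r$ on $U$ and $U^\perp$. Since $\Delta x_j\Delta s_j=p_jq_j$ and $p^Tq=0$, expanding $x_j(\theta)s_j(\theta)$ gives

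$$
\mu(\theta)=(1-\theta)\mu+\theta\gamma\mu, \tag{2}
$$

$$
x_j(\theta)s_j(\theta)-\mu(\theta)=(1-\theta)(x_js_j-\mu)+\theta^2p_jq_j. \tag{3}
$$

By (2), admissible steps are less than $1/(1-\gamma)$. If they accumulate at that value, the limit is an optimal pair, and we take it and stop. Otherwise they form a closed set, so $\bar\theta$ exists.

We call an iteration *good* if

$$
\|Pq\|_{-\infty}\le 3\,\frac{\log n}{n}\,\|r\|^2. \tag{4}
$$

In the model of [5], $r$ is fixed and $U$ is a *random subspace*, meaning that its distribution is invariant under orthogonal transformations. The anticipated bound therefore consists of two assertions: in this model (4) holds with probability tending to 1, and $O(\log(n)L)$ good iterations suffice for termination. We prove them in Sections 3 and 4.

## 3 Analysis of the second order term

This section makes no use of the linear program. Its result is the following.

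**Theorem 1** *Fix $r\in R^n$, $n\ge 2$. Let $U$ be a random subspace of any dimension, and let $p$ and $q$ be the projections of $r$ on $U$ and $U^\perp$. For $0<\epsilon\le1/2$,*

$$
\Pr\Big(\|Pq\|_{-\infty}>\frac{\epsilon}{4}\|r\|^2\Big)\le 2n(1-\epsilon)^{(n-1)/2}. \tag{5}
$$

*In particular, for each constant $\alpha>1/2$,*

$$
\Pr\Big(\|Pq\|_{-\infty}\le\alpha\frac{\log n}{n}\|r\|^2\Big)\to1\quad\text{as } n\to\infty .
$$

We begin with the rescaling.

**Lemma 2** *Let $p$ and $q$ be nonzero orthogonal vectors with sum $r$, and put*

$$
w=\frac{\|q\|}{\|p\|}\,p-\frac{\|p\|}{\|q\|}\,q .
$$

*Then $w^Tr=0$, $\|w\|=\|r\|$, and $4p_jq_j\ge-w_j^2$ for each $j$.*

**Proof.** Orthogonality gives $w^Tr=\|q\|\|p\|-\|p\|\|q\|=0$ and $\|w\|^2=\|q\|^2+\|p\|^2=\|r\|^2$. Also, $w_j$ is a difference $a-b$ with $ab=p_jq_j$, and $(a-b)^2+4ab=(a+b)^2\ge0$. $\square$

The lemma and the inequality $4p_jq_j\le(p_j+q_j)^2$ already give the worst-case bounds

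$$
-\|r\|^2\le4p_jq_j\le r_j^2, \tag{6}
$$

which are trivial if $p$ or $q$ is zero.

**Proof of Theorem 1.** We may suppose that $\|r\|=1$. Let $H=r^\perp$. An orthogonal map $Q$ that fixes $r$ preserves the distribution of $U$, and replacing $U$ by $QU$ replaces $(p,q)$ by $(Qp,Qq)$. Since $Pq=0$ when $p$ or $q$ vanishes, we may condition on the event that neither does, and this event is preserved by $Q$. Then $w$ is a unit vector in $H$, and $Qw$ has the same distribution as $w$ for every such $Q$. Hence $w$ is uniform on the unit sphere of $H$.

Put $t=\sqrt\epsilon$. The probability that $w_j\ge t$ is the fraction of the unit ball of $H$ occupied by the cone

$$
C_j=\{\lambda u:\ 0\le\lambda\le1,\ u\in H,\ \|u\|=1,\ u_j\ge t\}.
$$

Each point of this cone satisfies

$$
\|\lambda u-te_j\|^2\le\lambda^2-2\lambda\epsilon+\epsilon\le\max\{\epsilon,1-\epsilon\}=1-\epsilon,
$$

because a convex function of $\lambda\in[0,1]$ is largest at an endpoint. Thus $C_j$ lies in the intersection of $H$ with a ball of radius $\sqrt{1-\epsilon}$. That intersection is contained in an $(n-1)$-dimensional ball of the same radius, so

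$$
\Pr(w_j\le-t)=\Pr(w_j\ge t)\le(1-\epsilon)^{(n-1)/2}.
$$

By Lemma 2, the event in (5) implies $|w_j|>t$ for some $j$. Summing over $j$ and the two signs proves (5).

Finally take $\epsilon=4\alpha\log(n)/n$, which is at most $1/2$ for large $n$. The right side of (5) is then at most $2n^{1-2\alpha(1-1/n)}$, and this tends to 0 when $\alpha>1/2$. $\square$

With $\alpha=3$, the probability that (4) fails in the model is $O(n^{-5})$.

## 4 Path following in the two wide neighborhoods

We now prove the main theorem. It contains Theorem 5 of [5], where $\mathcal N=\mathcal N_\infty(\beta)$ and $\gamma=1-\beta$, and Theorem 8 of [5], where $\mathcal N=\mathcal N^-_\infty(\beta)$.

**Theorem 3** *Let $\beta,\gamma\in(0,1)$ be constants with $\gamma\le2(1-\beta)$, and let $\mathcal N$ be $\mathcal N_\infty(\beta)$ or $\mathcal N^-_\infty(\beta)$. Then Algorithm 1 stops within $O(nL)$ iterations, of which at most $O(\log(n)L)$ are good. Consequently its anticipated number of iterations is $O(\log(n)L)$.*

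A single lemma covers both neighborhoods and both bounds. Put

$$
\sigma=\beta\gamma(1-\gamma),\qquad
K=\begin{cases}\min\{n,\,3\log n\}&\text{at a good iteration,}\\ n&\text{at any other iteration.}\end{cases}
$$

Note that $1\le K\le n$.

**Lemma 4** *Under the hypotheses of Theorem 3, the step $\theta_0=\beta\gamma/K$ is admissible at any $(x,s)\in\mathcal N$, and $\mu(\theta_0)=(1-\sigma/K)\mu$.*

**Proof.** In either neighborhood $0<\gamma\mu\le2(1-\beta)\mu\le2x_js_j$. Therefore

$$
r_j^2=\frac{(\gamma\mu-x_js_j)^2}{x_js_j}\le x_js_j,\qquad\text{and so}\qquad\|r\|^2\le n\mu .
$$

Now (6), together with (4) at a good iteration, gives $p_jq_j\ge-K\mu$. For $0\le\theta\le\theta_0$ we have $\theta<1$ and $\theta K\le\beta\gamma$, so (3) and (2) yield

$$
x_j(\theta)s_j(\theta)-\mu(\theta)\ge-(1-\theta)\beta\mu-\theta\beta\gamma\mu=-\beta\mu(\theta).
$$

If $\mathcal N=\mathcal N_\infty(\beta)$, then also $p_jq_j\le r_j^2/4\le(1+\beta)\mu/4\le K\mu$. The same calculation then bounds the left side above by $\beta\mu(\theta)$.

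The products $x_j(\theta)s_j(\theta)$ are thus positive on $[0,\theta_0]$, so by continuity $x(\theta)$ and $s(\theta)$ stay positive. The equality constraints are preserved by (1). Hence $\theta_0$ is admissible, and (2) gives the value of $\mu(\theta_0)$. $\square$

**Proof of Theorem 3.** Since $\bar\theta\ge\theta_0$ and $\mu(\theta)$ is decreasing, each iteration lowers $\log(x^Ts)$ by at least $\sigma/K$. A total decrease of $2L\log2<2L$ stops the algorithm. There are therefore at most $\lceil2nL/\sigma\rceil$ iterations, and at most $\lceil6\log(n)L/\sigma\rceil$ good ones. By Theorem 1, an iteration is good with probability tending to 1 in the random subspace model. The second count thus gives the anticipated bound. $\square$

## 5 Potential reduction

Lemma 4 also yields the remaining result of [5], its Theorem 11. For $\rho>n$, the potential function of Todd and Ye [8] is

$$
\psi(x,s)=\rho\log(x^Ts)-\sum_{j=1}^n\log(x_js_j).
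$$

**Algorithm 2** *Start from $(x^0,s^0)\in\mathcal N$ with $\psi(x^0,s^0)\le O((\rho-n)L)+n\log n$. Proceed as in Algorithm 1, but choose $\bar\theta$ to minimize $\psi(x(\theta),s(\theta))$ over the admissible steps.*

**Theorem 5** *Let $\beta,\gamma\in(0,1)$ be constants with $\gamma\le2(1-\beta)$, and let $\mathcal N=\mathcal N_\infty^-(\beta)$. Put $\ell=-\log(1-\beta)$, and suppose that $\rho\ge n+2\ell n^2/\sigma$. Then the conclusions of Theorem 3 hold for Algorithm 2.*

This range includes the choice $\rho=n+\Theta(n^2)$ analyzed in [5].

**Proof.** Write

$$
\psi(x,s)=(\rho-n)\log(x^Ts)+n\log n+\phi(x,s),\qquad \phi(x,s)=-\sum_{j=1}^n\log\frac{x_js_j}{\mu}.
$$

On $\mathcal N$ we have $0\le\phi\le n\ell$. The lower bound is the arithmetic-geometric mean inequality, and the upper bound follows from the definition of $\mathcal N$. In particular $\log((x^0)^Ts^0)\le O(L)$. Also $\psi\to\infty$ along admissible steps $\theta\to-\infty$, so the minimizer $\bar\theta$ exists unless we stop at an optimal pair as in Section 2.

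The potential at $\bar\theta$ is at most that at the admissible step $\theta_0$. Hence, by Lemma 4,

$$
\log\mu(\bar\theta)\le\log\mu(\theta_0)+\frac{n\ell}{\rho-n}
\le\log\mu-\frac{\sigma}{K}+\frac{\sigma}{2n}\le\log\mu-\frac{\sigma}{2K}.
$$

A total decrease of $O(L)$ in $\log(x^Ts)$ stops the algorithm, so the count in the proof of Theorem 3 applies again. $\square$
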